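\documentclass[10pt, conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\Ext}{\mathrm{Ext}}
\allowdisplaybreaks

\title{The Asymptotic Capacity of Symmetric Private Information Retrieval with Mobile Byzantine Servers and Vanishing Leakage}
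\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study symmetric private information retrieval (SPIR) over a long sequence of retrievals, when the Byzantine servers change over time and may use their answers to leak the database. The adversary holds at most $B$ of the $N$ servers in one retrieval and at most $B+\Delta$ in two consecutive ones, where $0\le\Delta\le B$. It forgets nothing, so it can eventually read every server. This defeats static secret sharing, the known remedy for a fixed Byzantine set. We assume uniform messages, fixed-length answers that are the adversary's only channel to the users, deterministic servers whose rewritable memory is wiped when the adversary leaves, and honest-but-curious users who download once and then write back. For many retrievals and messages, zero error and vanishing leakage, we show that the capacity is $1-\frac{4B+2\Delta}{N}$ if this is positive, and zero otherwise. The least randomness the servers need is $\frac{2B+\Delta}{N-4B-2\Delta}$ bits per retrieved bit. With vanishing error, $4B$ becomes $3B$ in both formulas. In our scheme, which is not explicit, all servers store the same string and the upload is negligible. The adversary can learn all but a vanishing fraction of the database, yet the information it can pass to the users about unrequested messages tends to zero.
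\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{chor}, a user downloads one of $K$ messages from $N$ servers and hides which one. Symmetric PIR (SPIR) \cite{gikm} also hides the remaining messages from the user. With replicated storage, the SPIR capacity is $1-\frac1N$, and the servers need $\frac1{N-1}$ bits of common randomness per retrieved bit \cite{sj}. The capacity of PIR with Byzantine servers was found in \cite{bu}. For SPIR with $T$ colluding servers and $B$ overwritten answers, the capacity and the randomness become $1-\frac{2B+T}{N}$ and $\frac{T}{N-2B-T}$ \cite{ws}. Against certain weakened adversaries, a vanishing error probability replaces $2B$ by $B$ in this capacity \cite{wss}. If the storage must be hidden from any $X$ servers, the PIR capacity tends to $1-\frac{X+T}{N}$ as $K\to\infty$ \cite{csa}. Multi-round and coded versions of the Byzantine problem are treated in \cite{ylk,jj,sz}.

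Nomeir, Aytekin and Ulukus \cite{alliance,nau} pointed out that a Byzantine server also threatens symmetric privacy, because it can place an undesired message in its answer. They secret-share the storage so that any $B$ servers have nothing to leak. In \cite{nau} they obtain the asymptotic capacity $1-\frac{4B}{N}$, using $\frac{2B}{N-4B}$ masking symbols per retrieved symbol in addition to the storage noise.

That result concerns one retrieval. A database is queried many times, and nothing keeps the faults at the same servers. Once $B+1$ servers have been Byzantine, even at different times, their shares reveal every message. One could refresh the shares between retrievals. However, PIR servers do not talk to each other, and in our model keeping the messages hidden forces the users to upload a constant fraction of the database per retrieval (Lemma~\ref{lem:limits}). It is therefore unclear whether symmetric privacy can last at any reasonable cost.

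We show that it can, and we find the exact cost in both download and randomness for the model of Section~\ref{sec:model}. We stop hiding the messages from the adversary. All servers store one string $S$, which determines the messages together with a short secret. The users keep this secret refreshed. The adversary knows $S$, so it knows the database up to a negligible number of bits. But it does not know which of the remaining candidates is the true one, and its answers are too short to say something about most of them. To reach the optimal randomness, the scheme lowers its sharing threshold by one for each server just caught lying. Each leaked answer is then repaid by an equal saving in the next retrieval. The converse rests on an attack in which the adversary computes answers to queries that nobody asked and sends them out later.

Several ingredients are known. Mobile adversaries and reboots come from \cite{oy}, and the refreshing of shares from \cite{oy,hjky}. Sharing only a short key is the idea of \cite{krawczyk}, with computational security. Extracting secrets from a long string that cannot be kept or transmitted in full underlies the bounded-storage and bounded-retrieval models \cite{maurer,dziembowski,clw,dp}; see also the re-randomized databases of \cite{vv}. Protecting high-entropy messages with short keys is studied in \cite{rw,ds}. Our answer polynomial is a form of cross subspace alignment \cite{csa}, and a read phase followed by a write phase is used in \cite{rwfsl}. To our knowledge, no earlier work determines a PIR or SPIR capacity against a mobile adversary that leaks through its answers.

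\section{Problem Formulation}\label{sec:model}
Fix integers $B\ge1$ and $0\le\Delta\le B$. The messages $W=(W_1,\dots,W_K)$ are independent and uniform on $\{0,1\}^L$. Logarithms are binary, and all random variables take finitely many values.

The owner of the messages gives server $n$ a read-only storage $S_n$ and the initial content $M_n^1$ of a rewritable memory. These are random functions of $W$, of any size. The owner then leaves. Honest servers never communicate with each other.

Users $t=1,\dots,m$ arrive in turn, and $t$ is public. User $t$ has an index $\theta_t\in[K]$, fixed in advance, and independent private coins $U_t$. Users follow the protocol. With $\cB_0=\emptyset$, retrieval $t$ has three steps.

\emph{1) Move.} Based on everything it has seen, the adversary chooses $\cB_t\subseteq[N]$ with
\begin{align}\label{eq:mobility}
|\cB_t|\le B,\qquad |\cB_{t-1}\cup\cB_t|\le B+\Delta .
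\end{align}
It reads the storage and memory of the servers in $\cB_t$, and it sees all that they receive during this retrieval. The servers in $\cB_{t-1}\setminus\cB_t$ are rebooted: they are honest again, and their memory $M_n^t$ is set to a blank symbol $\perp$.

\emph{2) Query and answer.} The user sends a query $Q_n^t$, a function of $(\theta_t,U_t)$, to each server $n$. An honest server returns
\begin{align}
A_n^t=a_n^t(S_n,M_n^t,Q_n^t)\in\cA_n ,
\end{align}
where $a_n^t$ is deterministic and $\cA_n$ is a fixed alphabet. A server in $\cB_t$ returns any element of $\cA_n$ that the adversary chooses. The user estimates $W_{\theta_t}$ from $(\theta_t,U_t,A^t)$, where $A^t=A^t_{[N]}$.

\emph{3) Write-back.} The user sends each server a function of $(\theta_t,U_t,A^t)$. An honest server computes $M_n^{t+1}$ deterministically from its storage, memory, query and write-back. It keeps nothing but $S_n$ and $M_n^{t+1}$.

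The adversary has private coins and unlimited memory and computing power. It has no other information about the messages and no other channel to or from the users.

We require perfect user privacy: for every adversary, the joint law of $W$ and the adversary's view is the same for all sequences $\theta_{[m]}$. For symmetric privacy, all users pool their observations. Let $\cV_t=(U_\tau,A^\tau)_{\tau\le t}$, and let $W_{\mathrm{rest}}$ be the messages that no user requests. The \emph{leakage} is
\begin{align}
\delta=\sup I(W_{\mathrm{rest}};\cV_m),
\end{align}
where the supremum is over adversaries and index sequences. The error probability $P_e$ is the same supremum of the probability that some user decodes wrongly. With $D=\sum_n\log|\cA_n|$, the \emph{rate} and the \emph{key rate} are
\begin{align}
R=\frac LD,\qquad \rho=\frac{H(S_{[N]},M^1_{[N]}\mid W)}{mL}.
\end{align}
The key rate counts all randomness given to the servers, whether it serves as storage noise or as a mask.

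A pair $(R,\rho)$ is \emph{achievable with zero error} if, for every $\epsilon>0$, all sufficiently large $m$ and all $K$, some scheme has rate at least $R-\epsilon$, key rate at most $\rho+\epsilon$, leakage $\delta\le\epsilon$ and $P_e=0$. For \emph{vanishing error} we ask only that $P_e\le\epsilon$. The asymptotic capacity is the supremum of the achievable $R$, or zero if no positive $R$ is achievable.

\begin{remark}
For $\Delta=B$ the adversary moves freely. For $\Delta=0$, a server counts against the budget $B$ during the retrieval in which it reboots, in the spirit of \cite{hjky}. In either case the adversary can visit every server, as often as time allows.
\end{remark}

\section{Main Result and Consequences}

\begin{theorem}\label{thm:zero}
Let $r=N-4B-2\Delta$. In the model of Section~\ref{sec:model}, a pair $(R,\rho)$ with $R>0$ is achievable with zero error if and only if
\begin{align}\label{eq:region}
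r\ge1,\qquad R\le\frac rN,\qquad \rho\ge\frac{2B+\Delta}{r}.
\end{align}
In particular, the asymptotic capacity is $\big(1-\frac{4B+2\Delta}{N}\big)^+$. The region is unchanged if $\delta\le\epsilon$ is relaxed to $\delta\le\epsilon mL$.
\end{theorem}

\begin{theorem}\label{thm:vanishing}
With vanishing error, the achievable pairs with $R>0$ are given by \eqref{eq:region} with $r=N-3B-2\Delta$, under either leakage condition.
\end{theorem}

In Theorem~\ref{thm:zero}, $2B$ answers pay for errors, $\Delta$ for rebooted servers, and $B$ for user privacy. Another $B+\Delta$ pay for the memories that the adversary can know at one instant. The converse allows unlimited upload and memory, but the scheme needs little of either.

\begin{theorem}\label{thm:scheme}
Let $r\ge1$ be as in Theorem~\ref{thm:zero}. For every fixed $K$ and $m$ there is a sequence of zero-error schemes with $L\to\infty$, $S_1=\dots=S_N$, leakage $\delta\le2^{-\Omega(L^{1/4})}$, and
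\begin{align}
R\to\frac rN,\qquad \rho\le\frac{2B+\Delta+B/m}{r}+o(1).
\end{align}
The memories and uploads have $O(L^{3/4})$ bits. The same holds for $r\ge1$ as in Theorem~\ref{thm:vanishing}, with $P_e\le2^{-\Omega(L^{1/4})}$.
\end{theorem}

\begin{corollary}\label{cor:static}
If the adversary must keep the same set of at most $B$ servers in all retrievals, the regions are those of Theorems~\ref{thm:zero} and~\ref{thm:vanishing} with $\Delta=0$.
\end{corollary}

\begin{remark}
Thus movement with $\Delta=0$ costs nothing. Also, the rate $1-\frac{4B}N$ and the mask size $\frac{2B}{N-4B}$ of \cite{nau} are both optimal over many retrievals, even if only the leakage per retrieved bit must vanish. Repeating the scheme of \cite{nau} with fresh masks gives perfect privacy against a fixed set, at key rate $\frac{2B}{N-4B}+\frac{BK}{m}$. Theorem~\ref{thm:scheme} removes the term that grows with $K$.
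\end{remark}

The next lemma explains why we let the adversary learn the messages, accept a vanishing leakage, and use a write-back.

\begin{lemma}\label{lem:limits}
Consider any zero-error scheme against the mobile adversary, with $K\ge2$ and $m>2N$.
\begin{enumerate}
\item If each user uploads at most $\beta$ bits, then $H(W|S_{[N]})\le2N\beta$, and the adversary can learn $S_{[N]}$.
\item Perfect symmetric privacy is impossible: $\delta>0$.
\item If the write-backs do not depend on the answers and $K>m$, then $\delta\ge(m-2N)L/(2N)$.
\end{enumerate}
\end{lemma}

\begin{remark}
Our converse is asymptotic in $m$ and $K$, and it does not cover several download rounds per retrieval. Our scheme uses a large public table obtained by random selection. Its privacy depends on the messages being uniform and initially unknown to the adversary.
\end{remark}

\section{Achievable Scheme}\label{sec:scheme}
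We describe the zero-error scheme here and modify it for vanishing error in Section~\ref{sec:hash}. The numbers $N,B,\Delta,K,m$ are fixed, and implied constants may depend on them. Let $\kappa$ be a large integer and put
\begin{align}
X=B+\Delta,\qquad \ell=\kappa^4,\qquad d=2\kappa^2 .
\end{align}
Let $\F=\F_q$, where $q\ge N+r+B$ is a fixed power of two. Choose distinct $\alpha_1,\dots,\alpha_N,f_1,\dots,f_{r+B}\in\F$.

\subsection{Storage}
All servers use the answer alphabet $\cA$ of Section~\ref{sec:answers}. It depends only on the parameters above, and $\log|\cA|=\ell\log q+O(\kappa^3)$. Define $\cY=\F^{(Kr+mB)\ell}$ and
\begin{align}
\Lambda&=3mN+(mX+B)\lceil\log|\cA|\rceil,\label{eq:Lambda}\\
g&=\lceil(\Lambda+3\kappa^2)/\kappa\rceil=O(\kappa^3),\\
h&=r\ell\log q-g-\kappa .
\end{align}
Let $\cS$ be a set of size $2^{\Lambda+3\kappa^2}|\cY|$. A public table assigns to each $S\in\cS$ the matrices
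\begin{align*}
G_{k,i}(S)&\in\F^{\ell\times d}, \quad k\in[K],\ i\in[r],\\
Z_{t,j}(S)&\in\F^{\ell\times d}, \quad t\in[m],\ j\in[B].
\end{align*}
The table is chosen in Lemma~\ref{lem:table}. We often omit the argument $S$.

We use the existence of strong extractors \cite{nz}, in the form of \cite[Theorem~6.17]{vadhan}. For $0<h<n$ and $\varepsilon>0$, there is a map $\Ext$ with an $n$-bit input, a seed of $\log n+2\log\frac1\varepsilon+O(1)$ bits and an output of $h-2\log\frac1\varepsilon-O(1)$ bits, with the following property. If the input has min-entropy at least $h$ and the seed is uniform and independent of it, then the pair (output, seed) is $\varepsilon$-close to uniform in total variation.

Take input space $\F^{r\ell}$ and $\varepsilon=2^{-\kappa-1}$, and pad the seed so that it lies in $\F^{3\kappa}$. The output length is our message length,
\begin{align}\label{eq:L}
L=r\ell\log q-O(\kappa^3).
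\end{align}
Redefine $\Ext(\cdot,0)$ to be the projection onto the first $L$ bits. The error is still at most $2^{-\kappa}$.

The \emph{secret} consists of $u\in\F^d$ and seeds $v=(v_1,\dots,v_K)$. The owner draws $(S,u,v)$ uniformly among the triples that satisfy, for all $k$,
\begin{align}\label{eq:encode}
W_k=\Ext(\tW_k,v_k),\qquad \tW_k=(G_{k,i}(S)u)_{i\in[r]} .
\end{align}
Such a triple exists for every $W$, by Lemma~\ref{lem:table}(a) and the choice of $\Ext(\cdot,0)$. Every server stores $S$.

\subsection{Memory}
Let $\cC\subseteq[N]$ with $|\cC|\le B$. A \emph{sharing that excludes $\cC$} is a tuple $\sigma=(\sigma_0,\dots,\sigma_{r+B})$ of independent uniform vector polynomials of degree at most $X-|\cC|$, as in \cite{shamir}, subject to
\begin{align}
\sigma_0(f_1)=v,\qquad \sigma_i(f_i)=u\quad(i\in[r+B]).
\end{align}
The memory of server $n\notin\cC$ is set to $(\cC,\sigma(\alpha_n))$, and that of $n\in\cC$ to $\perp$. The sharing $\sigma^t$ used in retrieval $t$ excludes a set $\cC_{t-1}$, so its degree is at most
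\begin{align}
x_t=X-|\cC_{t-1}| .
\end{align}
The owner creates $\sigma^1$ with $\cC_0=\emptyset$.

\subsection{Queries and Answers}\label{sec:answers}
For each $i\in[r]$, user $t$ independently draws a uniform polynomial $\psi^t_i=(\psi^t_{i,k})_{k\in[K]}$ of degree at most $B$ with $\psi^t_i(f_i)=e_{\theta_t}$, the $\theta_t$th unit vector. The query to server $n$ is $(\psi^t_i(\alpha_n))_{i\in[r]}$.

Let $\lambda_1,\dots,\lambda_r$ be the Lagrange basis on the nodes $f_1,\dots,f_r$. Let $\mu_j$ be the Lagrange polynomial on the nodes $f_1,\dots,f_{r+B}$ that equals one at $f_{r+j}$. Define
\begin{align}\label{eq:Phi}
\Phi^t(z)={}&\sum_{i=1}^r\sum_{k=1}^K\lambda_i(z)\psi^t_{i,k}(z)\,G_{k,i}\,\sigma^t_i(z)\nonumber\\
&+\sum_{j=1}^B\mu_j(z)\,Z_{t,j}\,\sigma^t_{r+j}(z).
\end{align}
This polynomial takes values in $\F^\ell$, and
\begin{align}\label{eq:Phiprops}
\deg\Phi^t<r+B+x_t,\qquad (\Phi^t(f_i))_{i\in[r]}=\tW_{\theta_t}.
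\end{align}
A server with blank memory answers $\perp$. Any other honest server answers
\begin{align}\label{eq:answer}
\big(\cC_{t-1},\ \sigma^t(\alpha_n),\ \Phi^t(\alpha_n)\big),
\end{align}
which it can compute from its storage, memory and query. The alphabet $\cA$ consists of $\perp$ and all triples of this format.

\subsection{Decoding and Write-Back}
Assume inductively that $\cC_{t-1}\subseteq\cB_{t-1}$. Every server outside $\cB_{t-1}\cup\cB_t$ then returns \eqref{eq:answer}, and every server in $\cB_{t-1}\setminus\cB_t$ returns $\perp$. Treat $\perp$ as an erasure. By \eqref{eq:mobility}, twice the number of errors plus the number of erasures is at most
\begin{align}\label{eq:errors}
|\cB_t|+|\cB_{t-1}\cup\cB_t|\le2B+\Delta .
\end{align}
The words \eqref{eq:answer}, for $n\in[N]$, lie in the code formed by a constant set and polynomials of degree less than $r+B+X$. Its distance is at least $N-r-B-X+1=2B+\Delta+1$. The user therefore recovers $\cC_{t-1}$, $\sigma^t$ and $\Phi^t$. These give $u$, $v$ and $\tW_{\theta_t}$, and hence $W_{\theta_t}$.

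The user declares server $n$ \emph{caught} if its answer is not $\perp$, and either $n\in\cC_{t-1}$ or the answer differs from \eqref{eq:answer}. Let $\cC_t$ be the set of caught servers. No honest server is caught, so $\cC_t\subseteq\cB_t$ and the induction continues. If $t<m$, the user writes back a fresh sharing $\sigma^{t+1}$ of $(u,v)$ that excludes $\cC_t$.

\begin{remark}
An excluded server that speaks is caught even if it guesses \eqref{eq:answer} correctly. Otherwise the adversary could use the write-back to test guesses of the secret.
\end{remark}

By \eqref{eq:L}, the rate $L/(N\log|\cA|)$ tends to $r/N$. Memories and uploads have $O(\kappa^3)=O(L^{3/4})$ bits. Since $(S,M^1_{[N]})$ determines $W$,
\begin{align}
mL\rho&\le\log|\cS|-KL+O(\kappa^3)\nonumber\\
&=(mB+mX+B)\,\ell\log q+O(\kappa^3).
\end{align}
These are the values in Theorem~\ref{thm:scheme}. Privacy is proved in Section~\ref{sec:privacy}. Letting $m$ grow in Theorem~\ref{thm:scheme} gives the achievability parts of Theorems~\ref{thm:zero} and~\ref{thm:vanishing}.

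\section{Illustrative Example}
Let $N=7$ and $B=\Delta=1$, so one Byzantine server moves freely. Then $r=1$, the capacity is $\frac17$, and the optimal key rate is $3$. The polynomial $\Phi^t$ has degree at most $3$, so seven answers correct one error and one erasure.

Suppose that $\cB_t=\{t\}$ for $t=1,\dots,4$, and that the adversary lies in the first two retrievals only. Call $\ell$ field symbols a block, and ignore the short part of each answer. User $t$ receives $x_t+2$ blocks in $\Phi^t$, of which one is the desired message, and one more block if there is a lie.

\begin{center}
\begin{tabular}{c|c|c|c|c}
$t$ & $x_t$ & shares of $\sigma^t$ seen & $\cC_t$ & extra blocks\\ \hline
1 & 2 & server 1 & $\{1\}$ & 4\\
2 & 1 & server 2 & $\{2\}$ & 3\\
3 & 1 & server 3 & $\emptyset$ & 2\\
4 & 2 & servers 3, 4 & $\emptyset$ & 3
\end{tabular}
\end{center}

A caught server gets no share, so the next sharing is safe with degree one. Server 3 is not caught and receives a share of $\sigma^4$, so that sharing needs degree two. The adversary never sees more than $x_t$ shares, and the users receive three extra blocks per retrieval on average.

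To see why the extra blocks can be harmless, consider a simplified storage that lists $d$ independent databases, with a hidden uniform index marking the true one. A $\Lambda$-bit function of the list carries at most $\Lambda/d$ bits about the marked database, even when the index is revealed afterwards. Our table packs $q^d$ candidates, with their masks, into a string that is only about $\Lambda$ bits longer than one of them. The extractor removes the small leakage that remains.

\section{Converse Proof}\label{sec:converse}
Take any scheme. In the zero-error case, let $r$ be as in Theorem~\ref{thm:zero} and $\zeta=0$. In the other case, let $r$ be as in Theorem~\ref{thm:vanishing}, assume $P_e\le\frac12$, and let $\zeta=P_e+h_2(P_e)$, where $h_2$ is the binary entropy. Let $p\ge1$ be an integer with $K\ge m+p$, and put
\begin{align*}
t_0=2N+2,\quad t_1=m-2pN-1,\quad \eta=\frac{2^N(\delta+D)}{pL}.
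\end{align*}
Assume that $t_0\le t_1$.

In the \emph{reference run}, the adversary holds server $n$ in retrieval $2n-1$, for each $n\in[N]$, and holds no server at any other time. It follows the protocol. After this \emph{sweep} it knows $S_{[N]}$. Users outside $[t_0,t_1]$ request message $1$. We choose the other indices one at a time.

Fix $t\in[t_0,t_1]$ and the earlier indices. In the reference run, let $A_n^{[k]}$ be the answer of server $n$ if user $t$ requests message $k$ with coins $U$. Let $\bar A_n^{[k]}$ be its answer to the same query when its memory is blank. Put
\begin{align}
\Sigma^{[k]}=\big(\cV_{t-1},\,U,\,\bar A^{[k]}_{[N]}\big).
\end{align}
The adversary holds no server in retrieval $t-2$, so it may enter any $B$ servers in retrieval $t-1$. If it follows the protocol there, it changes neither $\cV_{t-1}$ nor the memories of the other servers.

The first lemma adapts the cut-set argument of \cite{bu,ws}.

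\begin{lemma}\label{lem:decode}
If $|\cG|\ge r+2B+\Delta$, then for every $k$,
\begin{align}
H(W_k\mid A^{[k]}_{\cG},\Sigma^{[k]})\le\zeta L .
\end{align}
\end{lemma}

\begin{IEEEproof}
In the zero-error case, partition $[N]\setminus\cG$ into $\cE,\cB',\cB''$ of sizes at most $\Delta,B,B$. Take two outcomes of positive probability with the same $(A^{[k]}_\cG,\Sigma^{[k]})$. Consider two attacks, both of which hold $\cE$ in retrieval $t-1$ and follow the protocol there. In retrieval $t$, the first holds $\cB'$ and sends the value that $A^{[k]}_{\cB'}$ has in the second outcome. The second holds $\cB''$ and sends the value that $A^{[k]}_{\cB''}$ has in the first outcome. Both satisfy \eqref{eq:mobility}, and in both the rebooted servers return $\bar A^{[k]}_\cE$. The user has the same coins and answers in the first outcome under the first attack as in the second outcome under the second attack. So $W_k$ is the same in both outcomes.

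In the other case, partition $[N]\setminus\cG$ into $\cE$ and $\cB'$ only. The adversary holds $\cE$ as before, then holds $\cB'$ and sends constants. Now apply Fano's inequality.
\end{IEEEproof}

\begin{lemma}\label{lem:leak}
There is an index $k$ such that, for every $\cN\subseteq[N]$ with $|\cN|\le2B+\Delta$,
\begin{align}
I(W_k;A^{[k]}_{\cN},\Sigma^{[k]})\le\eta L .
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $\cJ$ be a set of $p$ indices not requested before $t$. Fix $\cN$ and partition it into $\cX',\cX'',\cT$ of sizes at most $\Delta,B,B$. By user privacy, the law of the query to $\cT$ does not depend on the index. Hence there are coins $\mathbf U=(U^{[k]})_{k\in\cJ}$, each distributed as $U$, such that all pairs $(k,U^{[k]})$ give the same query to $\cT$: draw that query first, and then each $U^{[k]}$ conditionally on it. Take $\mathbf U$ independent of everything else, and use $U^{[k]}$ to define $A^{[k]}$, $\bar A^{[k]}$ and $\Sigma^{[k]}$. Then $A^{[k]}_\cT$ is one variable $A_\cT$ for all $k\in\cJ$.

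For each fixed value of $\mathbf U$, consider the following attack. After the sweep, the adversary holds $\cX'$ in retrieval $t-1$, follows the protocol, and computes the memories that these servers would have next. It holds $\cX''$ in retrieval $t$ and reads their memories. Since it also knows $S_{[N]}$, it can compute
\begin{align}
\Xi=\big(A^{[k]}_{\cX'\cup\cX''},\ \bar A^{[k]}_{[N]}\big)_{k\in\cJ},
\end{align}
a list of at most $2pN$ answers. It holds nothing in retrieval $t+1$. It then enters a server with the largest alphabet and sends one item of $\Xi$ per retrieval. This ends by retrieval $m$, since $t\le t_1$.

Let all users from $t$ on request message $1$. No message in $\cJ$ is requested, and the users see $\cV_{t-1}$ and $\Xi$. Hence $I(W_\cJ;\cV_{t-1},\Xi\mid\mathbf U)\le\delta$. The messages are independent of each other and of $\mathbf U$, so
\begin{align}
\sum_{k\in\cJ}I(W_k;A^{[k]}_\cN,\Sigma^{[k]})
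&\le I(W_\cJ;\cV_{t-1},\Xi,A_\cT\mid\mathbf U)\nonumber\\
&\le\delta+D .
\end{align}
The terms on the left do not depend on the coupling. Sum over the at most $2^N$ sets $\cN$, and choose the $k\in\cJ$ with the smallest total.
\end{IEEEproof}

Set $\theta_t$ equal to this $k$ and drop the superscript. If $r\le0$, apply both lemmas to one set of size $\min\{N,2B+\Delta\}$. This gives
\begin{align}\label{eq:c0}
\eta+\zeta\ge1 .
\end{align}
Now let $r\ge1$. For any $\cR\subseteq\cG$ with $|\cR|=r$ and $|\cG|=r+2B+\Delta$, the lemmas give
\begin{align}\label{eq:cut}
(1-\eta-\zeta)L&\le I(W_k;A_\cR\mid A_{\cG\setminus\cR},\Sigma)\nonumber\\
&\le H(A_\cR\mid A_{\cG\setminus\cR},\Sigma).
\end{align}
Taking for $\cR$ the $r$ servers with the smallest alphabets yields
\begin{align}\label{eq:c1}
(1-\eta-\zeta)\frac LD\le\frac rN .
\end{align}

For the key rate, fix $\cG$. The last term of \eqref{eq:cut} is at most $\sum_{n\in\cR}H(A_n|A_{\cG\cap[n-1]},\Sigma)$. Averaged over $\cR$, this sum equals $\frac r{|\cG|}H(A_\cG|\Sigma)$. Hence, in the reference run,
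\begin{align}\label{eq:fresh}
H(A^t\mid\cV_{t-1},U_t)\ge\frac{r+2B+\Delta}{r}(1-\eta-\zeta)L
\end{align}
for all $t\in[t_0,t_1]$. All answers in that run are functions of $S_{[N]}$, $M^1_{[N]}$ and the coins, and later coins are independent of the past. Therefore
\begin{align}
\sum_{t=1}^mH(A^t|\cV_{t-1},U_t)&=H(A^1,\dots,A^m\mid U_{[m]})\nonumber\\
&\le I(W;\cV_m)+mL\rho\nonumber\\
&\le mL+\delta+mL\rho .
\end{align}
Combining this with \eqref{eq:fresh}, and writing $\nu=(t_1-t_0+1)/m$,
\begin{align}\label{eq:c2}
\rho\ge\nu\,\frac{r+2B+\Delta}{r}(1-\eta-\zeta)-1-\frac{\delta}{mL}.
\end{align}

Suppose that a pair with $R>0$ is achievable, even with $\delta\le\epsilon mL$. Take $\epsilon$ small, $K=2m$ and $p=\lceil\sqrt\epsilon\,m\rceil$. Then
\begin{align}
\eta\le2^N\Big(\sqrt\epsilon+\frac1{p(R-\epsilon)}\Big).
\end{align}
Let $m\to\infty$ and then $\epsilon\to0$, so that $\eta,\zeta\to0$ and $\nu\to1$. Now \eqref{eq:c0} rules out $r\le0$, and \eqref{eq:c1} and \eqref{eq:c2} give \eqref{eq:region}. This proves the converse parts of Theorems~\ref{thm:zero} and~\ref{thm:vanishing}.

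\begin{IEEEproof}[Proof of Corollary~\ref{cor:static}]
A fixed set satisfies \eqref{eq:mobility} with $\Delta=0$, which gives achievability. For the converse, put $\Delta=0$, omit the sweep, and delete $\bar A$ from $\Sigma$ and $\Xi$. The sets $\cE$ and $\cX'$ are empty. In each attack the adversary holds $\cB'$, $\cB''$ or $\cX''$ throughout and follows the protocol before retrieval $t$. It sends $\Xi$ through a member of $\cX''$ with the largest alphabet. The rest is unchanged.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:limits}]
Run the sweep with all users requesting message $1$, and let $\Pi$ be the uploads of the first $2N$ retrievals. Every server is rebooted during the sweep, so the memories at its end are functions of $(S_{[N]},\Pi)$. The next user could retrieve any message. Hence $H(W|S_{[N]},\Pi)=0$, which proves part 1.

Decoding requires $D\ge L$, so some server has $\lfloor\log|\cA_n|\rfloor\ge L/(2N)>0$. For any fixed $s$, the adversary can send the bit $\mathbf 1\{S_{[N]}=s\}$ through that server in retrieval $2N+1$. The users know $\Pi$. If $\delta=0$, then $\Pr[S_{[N]}=s,\Pi=\pi\mid W_2]$ does not depend on $W_2$, for any $s$ and $\pi$. This contradicts $H(W|S_{[N]},\Pi)=0$ and proves part 2.

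In part 3, $\Pi$ is independent of $(W,S_{[N]})$, so $S_{[N]}$ determines $W$. The adversary sends $\lceil L/(2N)\rceil$ new bits of the unrequested messages in each of the last $m-2N$ retrievals.
\end{IEEEproof}

\section{Privacy and Security Proofs}\label{sec:privacy}
We now complete the proof of Theorem~\ref{thm:scheme}.

\subsection{Choice of the Table}
For $u\in\F^d$ and an array $c=(c_{t,j,k,i})$ of vectors in $\F^d$, define $E_{u,c}:\cS\to\cY$ by
\begin{align*}
E_{u,c}(S)=\Big((G_{k,i}u)_{k,i},\ \big(Z_{t,j}u+\textstyle\sum_{k,i}G_{k,i}c_{t,j,k,i}\big)_{t,j}\Big).
\end{align*}

\begin{lemma}\label{lem:table}
For large $\kappa$ there is a table with two properties.

(a) The map $S\mapsto(G_{k,i}(S)e_1)_{k,i}$ is onto $\F^{Kr\ell}$.

(b) Let $u_1,\dots,u_\kappa$ be linearly independent, let $c_1,\dots,c_\kappa$ be any arrays, and let $\cH_1,\dots,\cH_\kappa\subseteq\cY$ have size at most $2^{-g}|\cY|$. Then fewer than $2\kappa|\cY|$ strings $S$ satisfy $E_{u_a,c_a}(S)\in\cH_a$ for all $a\in[\kappa]$.
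\end{lemma}

\begin{IEEEproof}
Draw all entries of the table independently and uniformly. Since $|\cS|\ge q^{Kr\ell+\ell}$, property (a) fails with probability at most $q^{Kr\ell}\exp(-q^\ell)=o(1)$.

Fix the data in (b). By linear independence, the vectors $G_{k,i}(S)u_a$ are independent and uniform. Given all the matrices $G_{k,i}$, so are the vectors $Z_{t,j}(S)u_a$. Hence the values $E_{u_a,c_a}(S)$, over all $a$ and $S$, are independent and uniform on $\cY$. The count in (b) is thus binomial, with mean at most $2^{-g\kappa}|\cS|\le|\cY|$. It reaches $b=2\kappa|\cY|$ with probability at most $|\cY|^b/b!\le(e/(2\kappa))^b\le2^{-b}$.

There are at most $2^{\kappa|\cY|}$ choices of the sets and $2^{O(\kappa^3)}$ choices of the vectors and arrays. Since $|\cY|\ge2^{\kappa^4}$, the union bound is $o(1)$.
\end{IEEEproof}

\subsection{The Adversary's View and User Privacy}
Fix an adversary and the indices. Let $Y=(\Phi^t(f_{r+j}))_{t\in[m],j\in[B]}$ and $\tW=\tW_{[K]}$.

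\begin{lemma}\label{lem:record}
The execution can be generated from $(S,u,v)$ and an independent variable $\Gamma$ so that the following hold.

(a) The adversary's view is a function of $(S,\Gamma)$.

(b) There is a function $F=F(S,\Gamma)$ with at most $2^\Lambda$ values such that $\cV_m$ is a function of $\Gamma,F,u,v,Y$ and $\tW_{\theta_1},\dots,\tW_{\theta_m}$.

(c) $(\tW,Y)=E_{u,c}(S)$, where $c$ is a function of $(\Gamma,F,u)$.
\end{lemma}

\begin{IEEEproof}
Let $\Gamma$ contain the adversary's coins, all query polynomials, a tape of independent uniform vectors in the format of a share, and spare coins to stand for those that the users do not use.

The adversary sees $\sigma^t$ at the servers in $\cB_{t-1}\setminus\cC_{t-1}$ when it is written back, and at those in $\cB_t\setminus\cB_{t-1}$ when it moves. It sees no later value, because honest servers then overwrite their shares. Since $\cC_{t-1}\subseteq\cB_{t-1}$, these are at most $x_t$ points by \eqref{eq:mobility}.

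Consider a uniform polynomial of degree at most $x_t$ with one prescribed value. Its values at $x_t$ other points are independent and uniform, even if the points are chosen adaptively. We may therefore read the values that the adversary sees from the tape, in increasing order of server index within each of the two sets. Once $\cB_t$ is chosen, add the smallest unused indices to get a set $\cX_t$ of exactly $x_t$ servers, and read their values from the tape too. Then interpolate $\sigma^t$ from these values and $(u,v)$. This leaves the law of the execution unchanged.

The set $\cC_t$ is determined by the adversary's view. Only its servers can be caught, and it can compute \eqref{eq:answer} for each of them outside $\cC_{t-1}$. Induction on $t$ proves (a).

Let $F$ record, for each $t$:
\begin{itemize}
\item the sets $\cB_t$ and $\cC_t$, and the set of servers answering $\perp$;
\item the answers of the servers in $\cC_t$;
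\item the values $\Phi^t(\alpha_n)$ for $n\in\cX_t$.
\end{itemize}
This is a function of $(S,\Gamma)$, since the shares at $\cX_t$ come from the tape. The sets have at most $2^{3mN}$ values. Given the sets, the number of remaining items is
\begin{align}
\sum_{t=1}^m\big(|\cC_t|+X-|\cC_{t-1}|\big)=mX+|\cC_m|\le mX+B .
\end{align}
Each has at most $|\cA|$ values, so $F$ has at most $2^\Lambda$ values by \eqref{eq:Lambda}.

The tuple $(\Gamma,F,u,v)$ determines all the sharings, and hence the users' coins. The polynomial $\Phi^t$ is known at $x_t$ points from $F$, at $B$ points from $Y$, and at $r$ points from $\tW_{\theta_t}$. By \eqref{eq:Phiprops} this determines it. Every answer is $\perp$, or is recorded in $F$, or equals \eqref{eq:answer}, and $F$ tells which. This proves (b).

Finally, \eqref{eq:Phi} gives (c) with
\begin{align}
c_{t,j,k,i}=\lambda_i(f_{r+j})\,\psi^t_{i,k}(f_{r+j})\,\sigma^t_i(f_{r+j}),
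\end{align}
because $\sigma^t_i$ is determined by $(\Gamma,F,u)$ for $i\ge1$.
\end{IEEEproof}

In this construction, the adversary's view depends on the query polynomials of user $t$ only through their values at $\cB_t$. That set has at most $B$ elements and is chosen before these polynomials are used. The values are therefore uniform and independent of the past, whatever $\theta_t$ is. This holds for every fixed $(S,u,v)$, which proves perfect user privacy.

\subsection{Symmetric Privacy}

\begin{lemma}\label{lem:symmetric}
For large $\kappa$, the scheme has $\delta\le2^{-\kappa/2}$.
\end{lemma}

\begin{IEEEproof}
We first study the \emph{ideal} experiment, in which $S,u,v$ are independent and uniform and $W$ is defined by \eqref{eq:encode}.

\emph{Step 1: $(\tW,Y)$ is spread out.} Given $(\Gamma,F)$, the string $S$ is uniform on a set $\cS'\subseteq\cS$, and $u,v$ remain uniform and independent of it. As $F$ has at most $2^\Lambda$ values, the event $|\cS'|<2^{2\kappa^2}|\cY|$ has probability at most $2^{-\kappa^2}$. Fix a value of $(\Gamma,F)$ outside this event, and write $E_u$ for the map in Lemma~\ref{lem:record}(c).

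Let $\cH_u$ be the set of $y\in\cY$ with $\Pr_{S\in\cS'}[E_u(S)=y]>2^g/|\cY|$. Then $|\cH_u|\le2^{-g}|\cY|$. Put $\xi(S)=\Pr_u[E_u(S)\in\cH_u]$. Draw $u_1,\dots,u_\kappa$ independently and uniformly. They are linearly dependent with probability at most $q^{\kappa-d}$. By Jensen's inequality and Lemma~\ref{lem:table}(b),
\begin{align}
(\mathbb E\,\xi)^\kappa\le\mathbb E\,\xi^\kappa
&=\Pr\big[E_{u_a}(S)\in\cH_{u_a}\text{ for all }a\big]\nonumber\\
&\le q^{\kappa-d}+\frac{2\kappa|\cY|}{|\cS'|}\le2^{-\kappa^2}.
\end{align}
So $\mathbb E\,\xi\le2^{-\kappa}$. Write $P(\cdot|\cdot)$ for the conditional probability of the realized value. We have shown that, except with probability $2\cdot2^{-\kappa}$,
\begin{align}\label{eq:spread}
P(\tW,Y\mid\Gamma,F,u)\le2^g/|\cY| .
\end{align}

\emph{Step 2: extraction.} Fix $k$ and let $O_k=(\Gamma,F,u,Y,\tW_{[K]\setminus k})$. The pair $(Y,\tW_{[K]\setminus k})$ has $|\cY|q^{-r\ell}$ possible values. Except with probability $2^{-\kappa}$, its conditional probability given $(\Gamma,F,u)$ is therefore at least $2^{-\kappa}q^{r\ell}/|\cY|$. Dividing \eqref{eq:spread} by this bound gives
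\begin{align}
P(\tW_k\mid O_k)\le2^{g+\kappa}q^{-r\ell}=2^{-h},
\end{align}
except with probability $3\cdot2^{-\kappa}$. Move the excess mass of the heavier values to lighter ones. This shows that, on average over $O_k$, the conditional law of $\tW_k$ is within $3\cdot2^{-\kappa}$ of a law with min-entropy at least $h$.

The seeds are independent of each other and of $(\tW_k,O_k)$. By the extractor property, $(W_k,O_k,v)$ is within $4\cdot2^{-\kappa}$ of the same triple with $W_k$ replaced by an independent uniform string.

The pair $(O_k,v)$ determines all the other messages. If $k$ is not requested, it also determines $\cV_m$, by Lemma~\ref{lem:record}(b). Replacing the messages one at a time gives two conclusions. First, $W$ is within $4K2^{-\kappa}$ of uniform. Second, $(W_{\mathrm{rest}},\cV_m)$ is within $4K2^{-\kappa}$ of a law in which $W_{\mathrm{rest}}$ is uniform and independent of $\cV_m$.

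\emph{Step 3: the actual scheme.} Given $W$, the actual and ideal experiments have the same law. They differ only in the law of $W$, so their distance is at most $4K2^{-\kappa}$. The second conclusion thus holds in the actual scheme with distance $\varepsilon=8K2^{-\kappa}$.

If two laws of a pair $(J,J')$ are $\varepsilon$-close and $J$ has $n$ values, the conditional entropies $H(J|J')$ differ by at most $2\varepsilon\log n+(1+\varepsilon)h_2\big(\frac{\varepsilon}{1+\varepsilon}\big)$ \cite{winter}. Here $\log n\le KL=O(\kappa^4)$. Hence $I(W_{\mathrm{rest}};\cV_m)=O(\kappa^42^{-\kappa})$, uniformly over adversaries and indices.
\end{IEEEproof}

\subsection{Vanishing Error}\label{sec:hash}
Let $r=N-3B-2\Delta\ge1$. Hashing was used against Byzantine answers in \cite{wss}. We place the hash in the secret and use it to turn lies into erasures.

Identify $\F^\ell$ with $(\F_{q^\kappa})^{\kappa^3}$. The owner draws an independent uniform $\gamma\in\F_{q^\kappa}$ and defines the $\F$-linear map $\chi(y)=\sum_iy_i\gamma^{i-1}$. For $y\ne0$ we have $\Pr[\chi(y)=0]\le\kappa^32^{-\kappa}$. Along with $v$, the polynomial $\sigma_0$ now shares $\gamma$ and the image under $\chi$ of every column of every $G_{k,i}(S)$ and $Z_{t,j}(S)$. This adds $O(\kappa^3)$ bits. We add the length of these images to $\Lambda$. The estimates of the rate, key rate and upload are unaffected.

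The first two components of \eqref{eq:answer} lie in a code of distance at least $N-X\ge2B+\Delta+1$. By \eqref{eq:errors}, the user always recovers them, and hence the whole secret. By linearity, it can then compute $\chi(\Phi^t(\alpha_n))$ for every $n$. In the rule for catching servers, it compares the third component through $\chi$. Honest servers are never caught, and at least $N-X=r+B+X$ of them return \eqref{eq:answer}. The user interpolates $\Phi^t$ from that many uncaught answers other than $\perp$.

The set $\cC_t\subseteq\cB_t$ is now a function of the adversary's view and $\gamma$. The proof of perfect user privacy therefore applies for every fixed $\gamma$.

Compare this scheme with the process in which third components are compared exactly. In that process, Lemma~\ref{lem:record}(a) shows that the adversary's lies and the corresponding correct answers are independent of $\gamma$. So some wrong third component has the correct hash with probability at most $mB\kappa^32^{-\kappa}$. Outside this event the two processes coincide and decoding is correct. This bounds both $P_e$ and the distance between the processes.

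For the exact process, put $\gamma$ into $\Gamma$ and the hashed columns into $F$. The proofs of Lemma~\ref{lem:record}(b), (c) and Lemma~\ref{lem:symmetric} then apply as written. Adding $mB\kappa^32^{-\kappa}$ to $\varepsilon$ in Step 3 still gives $\delta\le2^{-\kappa/2}$ for large $\kappa$. Since $\kappa=\Theta(L^{1/4})$, this completes the proof of Theorem~\ref{thm:scheme}.

\end{document}
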